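\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newcommand{\ol}[1]{\overline{#1}}
\newcommand{\ul}[1]{\underline{#1}}
\newcommand{\maj}[1]{\langle #1\rangle}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A Direct Proof of Stability and Comparison-System $\mathcal{H}_\infty$-Optimality for Mixed-Monotone Interval Observers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the interval observer synthesis theorem of Khajenejad and Yong. It covers continuous-time (CT) and discrete-time (DT) nonlinear systems whose Jacobian bounds hold on the box spanned by the state and its estimates. One mean value identity shows both that the estimates frame the state and that a linear comparison system bounds their width. Evaluating the design's linear matrix inequality (LMI) on one vector then gives input-to-state stability (ISS) and the $\mathcal{H}_\infty$ bound at every feasible point. A converse shows that a minimizer of the design is optimal for the comparison system, among stabilizing gains that obey the design's sign constraints. Equivalently, among these gains it minimizes the worst true error gain over all plants with the same design data. Two scalar examples show that neither qualification can be dropped.
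\end{abstract}

\section{Introduction}
A controller or fault detector that must give guarantees needs more than a point estimate of the state. When only bounds on the noise are available, an \emph{interval observer} supplies lower and upper estimates between which the state is certain to lie. The classical way to obtain them is to make the estimation errors obey cooperative dynamics \cite{gouze}. Gain criteria can then be used to keep the interval narrow \cite{chebotarev}.

Building on the noiseless design in \cite{KSY}, Khajenejad and Yong \cite{KY} constructed such an observer for noisy nonlinear CT and DT systems. Their main result \cite[Theorem 2]{KY} derives ISS and $\mathcal{H}_\infty$-optimality from a semi-definite program (SDP). Its proof obtains the framer property from the theory of embedding systems \cite{KYtight}. It passes to a linear comparison system using a width lemma, a comparison lemma and a characterization of M-matrices \cite{plemmons}. It then invokes $\mathcal{H}_\infty$ synthesis theorems \cite{duan}, deduces an asymptotic gain, imports zero-input stability from \cite{KSY}, and concludes ISS by a theorem of Sontag and Wang \cite{sontag}. The later treatment of multiple-gain observers in \cite{KPY} also relies on embedding systems.

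In this paper we prove the theorem, including the framer property, without any of those results. We apply one mean value identity to three differences: upper estimate minus state, state minus lower estimate, and upper minus lower estimate. We then read the LMI as a dissipation inequality, which gives ISS with explicit constants and the gain bound at once. The CT and DT cases are handled together. Beyond calculus and basic linear systems theory, we use only the Neumann series and Gershgorin's theorem.

Two points in the statement of \cite[Theorem 2]{KY} need care. First, it asks for a minimizer of $\gamma$ under a strict LMI. None exists, since a strictly feasible $\gamma$ can always be lowered. We therefore allow the non-strict LMI and treat all its feasible points, which include the strictly feasible ones. Second, the optimality argued for in \cite{KY} is that of the comparison system, as \cite{KPY} makes explicit for its own designs. We prove this optimality among the gains that obey the SDP's sign constraints, and show that it is a worst-case optimality for the true error. Optimality for the true error of each individual plant is false (Section~\ref{sec:examples}).

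The tools are classical; our contribution is the shorter route through them. Proposition~\ref{prop:pos} is the linear case of the M\"uller--Kamke comparison principle (see \cite{smith}), proved by the usual negative-part argument. The mean value theorem was used to bound interval widths in \cite[Lemma 3]{KSY}. The dissipation step is the easy direction of the bounded real lemma \cite{willems,boyd}. That diagonal storage functions suffice for positive systems is due to Tanaka and Langbort \cite{tanaka}; see \cite{najson} for DT. Our proof of this fact borrows the scaling $\diag(q_i/p_i)$ and the symmetric Metzler test from Rantzer \cite[Propositions 1--2]{rantzer}.

\section{Preliminaries}
\emph{Notation.} The symbols $\le,<$ are entrywise, $\preceq,\prec$ refer to definiteness, and $\|\cdot\|$ is the Euclidean or spectral norm. We write $(a,b)$ for a stacked column and $\one$ for a vector of ones. A \emph{box} is a product of intervals. Put $X^\oplus\triangleq\max(X,0)$, $X^\ominus\triangleq X^\oplus-X$ and $|X|\triangleq X^\oplus+X^\ominus$. A square matrix $X$ is \emph{Metzler} if its off-diagonal part $X^{\rm nd}$ is nonnegative. For a vector $u$, the supports of $u^\oplus$ and $u^\ominus$ are disjoint, so
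\begin{equation}\label{eq:disjoint}
(u^\ominus)^\top Xu^\oplus\ge0\quad\text{if $X$ is Metzler}.
\end{equation}
The following conventions cover both time domains.
\begin{center}
\begin{tabular}{lll}
\hline
 & CT & DT\\
\hline
time $t$ & $[0,\infty)$ & $\{0,1,2,\dots\}$\\
$s_t^+$ & $\dot s_t$ & $s_{t+1}$\\
$\delta s_t$ & $\dot s_t$ & $s_{t+1}-s_t$\\
$\|s\|_{2,\tau}^2$ & $\int_0^\tau\|s_t\|^2dt$ & $\sum_{t<\tau}\|s_t\|^2$\\
$X$ is \emph{cooperative} & Metzler & nonnegative\\
$X$ is \emph{stable} & Hurwitz & Schur\\
$X^\downarrow$ & $(X^{\rm nd})^\ominus$ & $X^\ominus$\\
$\sigma$ & $-1$ & $+1$\\
\hline
\end{tabular}
\end{center}
The matrices $X^\uparrow\triangleq X+X^\downarrow$ and $\maj{X}\triangleq X^\uparrow+X^\downarrow$ are cooperative. The second takes absolute values of the entries of $X$, except on the diagonal in CT. Hence $\maj{X+Y}\le\maj{X}+\maj{Y}$, and
\begin{equation}\label{eq:maj}
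\maj{-\sigma X}=X\quad\text{if $X$ is cooperative}.
\end{equation}
In CT, inputs are locally square integrable, states are locally absolutely continuous, and relations involving derivatives hold almost everywhere.

\begin{defn}[Sign-Stable Maps and Their Decompositions \cite{KSY,KY}]\label{def:jss}
A differentiable map $\mu$ with Jacobian in $[\ul J^\mu,\ol J^\mu]$ is Jacobian sign-stable (JSS) if each $\partial_j\mu_i$ is everywhere nonnegative or everywhere nonpositive. Let $D^i$ be diagonal, with $D^i_{jj}=1$ in the first case and $D^i_{jj}=0$ otherwise.\footnote{This selects the maximizing vertex, as \cite[Proposition 4]{KY} prescribes. The closed formula there must be read in this way when an upper Jacobian bound is zero.} Set
\begin{align*}
\mu_{d,i}(a,b)&\triangleq\mu_i(D^ia+(I-D^i)b),\\
F^\mu&\triangleq(\ol J^\mu)^\oplus+(\ul J^\mu)^\ominus.
\end{align*}
\end{defn}
Thus $\mu_d(a,a)=\mu(a)$ and $|\partial_j\mu_i|\le F^\mu_{ij}$.

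\begin{prop}[Positivity]\label{prop:pos}
Let $r_t^+\ge S_tr_t$, where each $S_t$ is cooperative and $\|S_t\|\le c$. If $r_0\ge0$, then $r_t\ge0$ for all $t$.
\end{prop}
\begin{proof}
In DT, use induction. In CT, put $m_t=r_t^\ominus$. By \eqref{eq:disjoint},
\[
\tfrac{d}{dt}\|m\|^2=-2m^\top\dot r\le-2m^\top S_t(r^\oplus-m)\le2c\|m\|^2.
\]
So $\exp(-2ct)\|m_t\|^2$ is nonincreasing, and it starts at zero.
\end{proof}

\section{Problem Formulation}
\noindent\textbf{\emph{System Assumptions.}} The plant is
\begin{equation}\label{eq:plant}
x_t^+=f(x_t,w_t),\qquad y_t=h(x_t,v_t),
\end{equation}
with state $x_t\in\mathcal X\subseteq\mathbb R^n$, measured output $y_t\in\mathbb R^l$, and noises $w_t,v_t$ in boxes $\mathcal W,\mathcal V$. The maps may also depend on a known input, which we suppress. The lower and upper state estimates are denoted by $\ul x_t,\ol x_t$.

\begin{assumption}\label{as:bounds}
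Bounds $\ul x_0\le x_0\le\ol x_0$, $\ul w_t\le w_t\le\ol w_t$ and $\ul v_t\le v_t\le\ol v_t$ are known, with the noise bounds in $\mathcal W$ and $\mathcal V$.
\end{assumption}
\begin{assumption}\label{as:jac}
The maps $f$ and $h$ are differentiable and have known constant Jacobian bounds on $\mathcal X\times\mathcal W$ and $\mathcal X\times\mathcal V$.
\end{assumption}
\begin{assumption}\label{as:domain}
At each time, $\mathcal X$ contains the smallest box containing $x_t$, $\ul x_t$ and $\ol x_t$.
\end{assumption}
The noise bounds in \cite{KY} are constant, which is a special case. Assumption~\ref{as:domain} is automatic for $\mathcal X=\mathbb R^n$. It is implicit in \cite{KY}, where the Jacobian bounds are applied on the estimated interval.

\begin{defn}[Framer and Framer Error]
The estimates form a correct framer if $\ul x_t\le x_t\le\ol x_t$ for all $t$. The framer error is $\varepsilon_t\triangleq\ol x_t-\ul x_t$, and the noise width is $\Delta_t\triangleq(\ol w_t-\ul w_t,\ol v_t-\ul v_t)$.
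\end{defn}
\begin{defn}[ISS and Interval Observer]
A correct framer is ISS, and is called an interval observer, if
\[
\|\varepsilon_t\|\le\beta(\|\varepsilon_0\|,t)+\rho(\|\Delta\|_\infty)\quad\text{for all }t
\]
with fixed $\beta\in\mathcal{KL}$ and $\rho\in\mathcal K_\infty$. Here $\|\Delta\|_\infty\triangleq\sup_t\|\Delta_t\|$.
\end{defn}
\begin{defn}[$\mathcal H_\infty$ Gain]\label{def:gain}
The $\mathcal H_\infty$ gain of a system $\Delta\mapsto\varepsilon$ is the least $\gamma$ such that $\|\varepsilon\|_{2,\tau}\le\gamma\|\Delta\|_{2,\tau}$ for all $\tau$ and all trajectories with $\varepsilon_0=0$.
\end{defn}
Finite horizons keep this meaningful for constant $\Delta$. For a stable linear system it is the usual $\mathcal H_\infty$ norm.

\begin{problem}
Under Assumptions \ref{as:bounds}--\ref{as:domain}, show that the SDP of \cite{KY}, when feasible, yields an interval observer, and identify the $\mathcal H_\infty$ gain that it minimizes.
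\end{problem}

\section{The Interval Observer}
\subsection{Interval Observer Design}
Write
\begin{align*}
f(x,w)&=Ax+Bw+\phi(x,w),\\
h(x,v)&=Cx+Dv+\psi(x,v),
\end{align*}
with $\phi,\psi$ JSS. This is achieved by taking each entry of $[A\ B]$ and $[C\ D]$ to be one of the two corresponding Jacobian bounds. Split $F^\phi=[F^\phi_x\ F^\phi_w]$ and $F^\psi=[F^\psi_x\ F^\psi_v]$. For a gain $L\in\mathbb R^{n\times l}$, $a=(x_1,w_1,v_1)$ and $b=(x_2,w_2,v_2)$, define
\begin{align*}
\Theta(a,b)\triangleq{}&(A-LC)^\uparrow x_1-(A-LC)^\downarrow x_2\\
&+B^\oplus w_1-B^\ominus w_2+\phi_d(x_1,w_1,x_2,w_2)\\
&+(LD)^\ominus v_1+L^\ominus\psi_d(x_1,v_1,x_2,v_2)\\
&-(LD)^\oplus v_2-L^\oplus\psi_d(x_2,v_2,x_1,v_1).
\end{align*}
Let $\xi=(x,w,v)$, and define $\ul\xi,\ol\xi$ likewise. The observer of \cite[Eq.~(11)]{KY} is
\begin{equation}\label{eq:obs}
\ul x^+=\Theta(\ul\xi,\ol\xi)+Ly,\qquad\ol x^+=\Theta(\ol\xi,\ul\xi)+Ly.
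\end{equation}
Since $\Theta(\xi,\xi)=f(x,w)-Lh(x,v)$, the plant has the same form:
\begin{equation}\label{eq:same}
x^+=\Theta(\xi,\xi)+Ly.
\end{equation}

\subsection{Observer Correctness (Framer Property)}
The next lemma is all that we need to know about the nonlinearities.

\begin{lem}[Mean Value Identity]\label{lem:mvt}
If $a,b,a',b'$ lie in a box contained in $\mathcal X\times\mathcal W\times\mathcal V$, then
\[
\Theta(a,b)-\Theta(a',b')=U(a-a')+R(b'-b)
\]
for some matrices $U,R$ satisfying
\begin{equation}\label{eq:UR}
U\ge[(A-LC)^\uparrow\ \ 0\ \ 0],\quad R\ge0,\quad U+R\le H,
\end{equation}
where $H\triangleq[H_x\ H_w\ H_v]$ and
\begin{gather*}
H_x\triangleq\maj{A-LC}+F^\phi_x+|L|F^\psi_x,\\
H_w\triangleq|B|+F^\phi_w,\qquad H_v\triangleq|LD|+|L|F^\psi_v.
\end{gather*}
\end{lem}
\begin{proof}
Let $\mu\in\{\phi,\psi\}$. By the choice of $D^i$, the gradient of $\mu_{d,i}$ is $(k^\oplus,-k^\ominus)$, where $k$ is the gradient of $\mu_i$ at the point of evaluation. So the Jacobian of $\mu_d$ has the form $[J_1\ \ {-J_2}]$ with $J_1,J_2\ge0$ and $J_1+J_2\le F^\mu$. Adding up the terms of $\Theta$ shows that its Jacobian at every point has the form $[U\ \ {-R}]$ with \eqref{eq:UR}. Now apply the mean value theorem to each row of $\Theta$. Different rows may use different points, which is harmless because \eqref{eq:UR} is entrywise.
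\end{proof}

\begin{thm}[Correct Interval Framer]\label{thm:framer}
Under Assumptions \ref{as:bounds}--\ref{as:domain}, the system \eqref{eq:obs} is a correct framer for every $L$.
\end{thm}
\begin{proof}
By \eqref{eq:obs}, \eqref{eq:same} and Lemma~\ref{lem:mvt},
\begin{align*}
(\ol x-x)^+&=U(\ol\xi-\xi)+R(\xi-\ul\xi),\\
(x-\ul x)^+&=R'(\ol\xi-\xi)+U'(\xi-\ul\xi),
\end{align*}
where the time-dependent pairs $U,R$ and $U',R'$ satisfy \eqref{eq:UR}. The noise columns contribute nonnegative terms. Keeping only the state columns, we find that $r=(\ol x-x,x-\ul x)$ obeys
\[
r^+\ge\begin{bmatrix}U_x&R_x\\R'_x&U'_x\end{bmatrix}r,\qquad r_0\ge0.
\]
By \eqref{eq:UR}, this matrix is cooperative and uniformly bounded. Proposition~\ref{prop:pos} gives $r\ge0$.
\end{proof}

\subsection{ISS and $\mathcal H_\infty$-Optimal Observer Design}
The design in \cite{KY} works with gains that satisfy
\begin{equation}\label{eq:signs}
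L\ge0,\qquad LD\ge0,\qquad\sigma LC\text{ cooperative}.
\end{equation}
For such a gain, the \emph{comparison system} is
\begin{equation}\label{eq:comp}
e^+=Me+N\Delta,
\end{equation}
where
\begin{align*}
M&\triangleq\maj{A}+F^\phi_x+L(\sigma C+F^\psi_x),\\
N&\triangleq[\,|B|+F^\phi_w\quad L(D+F^\psi_v)\,].
\end{align*}
By \eqref{eq:signs}, $M$ is cooperative and $N\ge0$. We call $L$ \emph{admissible} if \eqref{eq:signs} holds and $M$ is stable, and we then write $g(L)$ for the $\mathcal H_\infty$ norm of \eqref{eq:comp}. The plant enters \eqref{eq:comp}, and the SDP below, only through the \emph{design data} $\maj{A},|B|,C,D,F^\phi,F^\psi$.

\begin{lem}[Width Bound]\label{lem:width}
Under Assumptions \ref{as:bounds}--\ref{as:domain} and \eqref{eq:signs}, the solution of \eqref{eq:comp} with $e_0=\varepsilon_0$ satisfies $0\le\varepsilon_t\le e_t$ for all $t$.
\end{lem}
\begin{proof}
Theorem~\ref{thm:framer} gives $\varepsilon\ge0$. By \eqref{eq:maj}, $\maj{A-LC}\le\maj{A}+\sigma LC$, so $H\le[M\ N]$. Subtracting the two equations in \eqref{eq:obs} and using Lemma~\ref{lem:mvt},
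\[
\varepsilon^+=(U+R)(\ol\xi-\ul\xi)\le M\varepsilon+N\Delta.
\]
Apply Proposition~\ref{prop:pos} to $e-\varepsilon$.
\end{proof}

\begin{thm}[ISS and $\mathcal H_\infty$-Optimal Design]\label{thm:main}
Let Assumptions \ref{as:bounds}--\ref{as:domain} hold. Consider the SDP in $\gamma>0$, $P\succ0$ and $G\ge0$,
\begin{equation}\label{eq:sdp}
\min\gamma\ \text{ s.t. }\ \Gamma\preceq0,\ GD\ge0,\ \sigma GC\text{ cooperative}.
\end{equation}
In CT, $P$ is required to be diagonal and
\[
\Gamma\triangleq\begin{bmatrix}\Omega+\Omega^\top&\Lambda&I\\\Lambda^\top&-\gamma I&0\\I&0&-\gamma I\end{bmatrix}.
\]
In DT, $-P$ is required to be Metzler and
\[
\Gamma\triangleq\begin{bmatrix}-P&\Omega&\Lambda&0\\\Omega^\top&-P&0&I\\\Lambda^\top&0&-\gamma I&0\\0&I&0&-\gamma I\end{bmatrix}.
\]
In both cases,
\begin{align*}
\Omega&\triangleq P(\maj{A}+F^\phi_x)+G(\sigma C+F^\psi_x),\\
\Lambda&\triangleq[\,P(|B|+F^\phi_w)\quad G(D+F^\psi_v)\,].
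\end{align*}
\begin{enumerate}
\item[(i)] If $(\gamma,P,G)$ is feasible, then $L=P^{-1}G$ is admissible and \eqref{eq:obs} is an ISS interval observer. The $\mathcal H_\infty$ gain of its framer error is at most $g(L)$, and $g(L)\le\gamma$.
\item[(ii)] If $L$ is admissible and $\gamma>g(L)$, then $(\gamma,P,PL)$ is feasible, with $\Gamma\prec0$, for some diagonal $P$.
\item[(iii)] If $L$ is admissible, then $g(L)$ is the largest $\mathcal H_\infty$ gain of the framer error over all plants that satisfy the assumptions and have the given design data.
\end{enumerate}
Consequently, the infimum in \eqref{eq:sdp}, with $\Gamma\preceq0$ or with $\Gamma\prec0$, is the infimum of $g$ over the admissible gains. If $(\gamma^*,P^*,G^*)$ is a minimizer, then $L^*=(P^*)^{-1}G^*$ minimizes $g$ over these gains, and $g(L^*)=\gamma^*$.
\end{thm}

With $\Gamma\prec0$, \eqref{eq:sdp} is the program in \cite[Theorem 2]{KY}. In CT, the matrix called $\Omega$ there is our $\Omega+\Omega^\top$. In DT, the matrix called $\Gamma$ there is congruent to ours through $\diag(I,-I,-I,I)$.

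\begin{proof}
(i) In both cases $-P$ is Metzler. If $Pu\ge0$, then \eqref{eq:disjoint} gives
\[
0\le(u^\ominus)^\top Pu\le-(u^\ominus)^\top Pu^\ominus,
\]
so $u^\ominus=0$. Hence $P^{-1}\ge0$. Since $P$ is also diagonal in CT, multiplying the constraints on $G$ by $P^{-1}$ gives \eqref{eq:signs}.

Let $e$ solve \eqref{eq:comp}, with any initial state and input, and put $V=e^\top Pe$. Take $\eta=(e,\Delta,e/\gamma)$ in CT and $\eta=(e^+,e,\Delta,e/\gamma)$ in DT. Since $\Omega=PM$ and $\Lambda=PN$, we have $\Omega e+\Lambda\Delta=Pe^+$. In both cases, expanding gives
\begin{equation}\label{eq:diss}
\delta V+\gamma^{-1}\|e\|^2-\gamma\|\Delta\|^2=\eta^\top\Gamma\eta\le0.
\end{equation}
For $e_0=0$, integrating or summing yields $\|e\|_{2,\tau}\le\gamma\|\Delta\|_{2,\tau}$.

For general $e_0$, choose $\alpha\in(0,1)$ with $\alpha\gamma P\preceq I$. Then \eqref{eq:diss} gives $\delta V\le-\alpha V+\gamma\|\Delta\|^2$. Hence $V_t\le\exp(-\alpha t)V_0+(\gamma/\alpha)\|\Delta\|_\infty^2$, where in DT we used $1-\alpha\le\exp(-\alpha)$. With $\lambda$ the least eigenvalue of $P$,
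\begin{equation}\label{eq:iss}
\|e_t\|\le\sqrt{\tfrac{\|P\|}{\lambda}}\exp(-\tfrac{\alpha t}{2})\|e_0\|+\sqrt{\tfrac{\gamma}{\alpha\lambda}}\,\|\Delta\|_\infty.
\end{equation}
Thus $M$ is stable and $g(L)\le\gamma$. By Lemma~\ref{lem:width}, $\varepsilon$ also satisfies \eqref{eq:iss} and has gain at most $g(L)$.

(ii) Put $K=-M$ in CT and $K=I-M$ in DT. As $M$ is stable, the solution of $e^+=Me+b$ with $e_0=0$ and constant $b$ tends to $K^{-1}b$. Proposition~\ref{prop:pos} therefore gives $K^{-1}\ge0$, so $T\triangleq K^{-1}N\ge0$. Taking constant inputs and $\tau\to\infty$ in Definition~\ref{def:gain} gives $\|T\|\le g(L)<\gamma$.

We claim that there are positive vectors $p,z,q,d$ with
\begin{equation}\label{eq:four}
\begin{aligned}
Kp&=Nd+\one,&\qquad\gamma z&=p+\one,\\
K^\top q&=z+\one,&\gamma d&=N^\top q+\one.
\end{aligned}
\end{equation}
The first three equations determine $p,z,q$ from $d$. The last then reads
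\[
(\gamma^2I-T^\top T)d=T^\top\big(K^{-1}\one+(1+\gamma)\one\big)+\gamma\one.
\]
The right side is positive, so the Neumann series gives a solution $d>0$. Then $p,z,q>0$, because $K^{-1}$ is nonnegative and has no zero row or column.

Take $P=\diag(q_i/p_i)$ and $G=PL$. The sign constraints of the SDP follow from \eqref{eq:signs}, and $\Gamma$ is symmetric and Metzler. Put $\zeta=(p,d,z)$ in CT and $\zeta=(p,p,d,z)$ in DT. From $Pp=q$ and \eqref{eq:four},
\[
\Gamma\zeta=\begin{cases}-(P\one+\one,\one,\one)&\text{in CT},\\-(P\one,\one,\one,\one)&\text{in DT}.\end{cases}
\]
So $\diag(\zeta)\Gamma\diag(\zeta)$ is symmetric and Metzler with negative row sums. By Gershgorin's theorem it is negative definite, and hence so is $\Gamma$.

(iii) By Lemma~\ref{lem:width}, no such plant has gain above $g(L)$. For equality, keep $B,C,D$ and take the linear plant on the whole space with $A$ replaced by $A'=-\sigma\maj{A}$ and
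\[
\phi(x,w)=F^\phi_xx+F^\phi_ww,\qquad\psi(x,v)=F^\psi_xx+F^\psi_vv,
\]
with Jacobian bounds $[0,F^\phi]$ and $[0,F^\psi]$. By \eqref{eq:maj}, $\maj{A'}=\maj{A}$ and $\maj{A'-LC}=\maj{A}+\sigma LC$. So this plant has the given design data, and by \eqref{eq:obs} its framer error solves \eqref{eq:comp} exactly. Any $\Delta\ge0$ can occur as its noise width. Such inputs suffice to determine $g(L)$: by Proposition~\ref{prop:pos}, the zero-state response to $|\Delta|$ dominates the responses to $\Delta$ and $-\Delta$.

The final assertions follow from (i) and (ii).
\end{proof}

\section{Illustrative Examples}\label{sec:examples}
Two scalar plants with $\phi=\psi=0$ show that the qualifications on optimality in Theorem~\ref{thm:main} are necessary. All gains below are read from first-order transfer functions.

\subsection{CT System Example}
Let $\dot x=-x+w$ and $y=cx+v$, with $c=\pm1$. Then
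\[
\dot\varepsilon=-(1+cL)\varepsilon+[\,1\ \ |L|\,]\Delta,
\]
whose gain is $\sqrt{1+L^2}/(1+cL)$ when $1+cL>0$. For $L\ge0$ this is also the comparison system.

If $c=1$, the SDP has the minimizer $\gamma^*=P^*=G^*=1/\sqrt2$, and $L^*=1$ is the best of all gains. If $c=-1$, it has the minimizer $(1,1,0)$, so $L^*=0$ with gain $1$. But the inadmissible gain $L=-1$ achieves $1/\sqrt2$. Optimality must therefore be restricted by \eqref{eq:signs}.

\subsection{DT System Example}
Let $x_{t+1}=x_t/4+w_t$ and $y_t=x_t+v_t$. The admissible gains are $0\le L<3/4$. For these, $g(L)$ and the true gain of the framer error are, respectively,
\[
\frac{\sqrt{1+L^2}}{3/4-L}\qquad\text{and}\qquad\frac{\sqrt{1+L^2}}{1-|1/4-L|}.
\]
The SDP has the minimizer $(4/3,1,0)$. By Theorem~\ref{thm:main}(i), every minimizing sequence has $L\to0$, so its true gain tends to $4/3$. Yet the admissible gain $L=1/4$ has true gain $\sqrt{17}/4<4/3$. Thus the SDP need not minimize the true gain of an individual plant, even among admissible gains. It cannot distinguish this plant from the one with $A=-1/4$, for which $L=0$ is the best admissible gain.

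\section{Conclusion and Future Work}
For plants whose Jacobian bounds hold on the box spanned by the state and its estimates, the observer of \cite{KY} is correct by a mean value identity and positivity. When its SDP is feasible, the single inequality \eqref{eq:diss} gives ISS and the $\mathcal H_\infty$ bound. The linear equations \eqref{eq:four} show that the SDP is exact for the comparison system over the admissible gains. A natural next step is to see whether the same argument shortens the analysis of the multiple-gain observers in \cite{KPY}.

\end{document}
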